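# Pooled Sensing Dictionaries for Greedy Algorithms: One Sensing Atom or Exponentially Many

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies thresholding and (Orthogonal) Matching Pursuit when every atom is sensed by a *pool* of $m$ sensing atoms instead of a single one. Large pools let both algorithms identify correct atoms at every sparsity level $K$ at which Basis Pursuit succeeds uniformly. We show that pools of moderate size give no such gain. For thresholding, every pool size up to $e^{cK}$ can be replaced by pool size one, at the price of a constant factor in $K$ and one exceptional atom. For (O)MP we determine the pool size needed by the best dictionary of redundancy two in $\mathbb R^d$. It is $1$ for $K\le\sqrt{d/8}$, at least $e^{cK/\log K}$ for $K\ge512\sqrt d$, and $e^{\Theta(K)}$ for $d^{1/2+\varepsilon}\le K\le cd$. The lower bounds extend to all selection rules with convex decision regions. They rest on a result of independent interest: a convex set of probability $e^{-T}$ under a suitable heavy-tailed distribution contains a vector whose support size is at most linear in $T$.

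## 1 Introduction

Greedy algorithms find sparse representations by correlating a signal with a list of vectors and keeping the largest responses. This makes them cheap, but their classical worst case guarantees end at sparsity levels of order $\sqrt d$, far below those of Basis Pursuit (BP), see [6, 14]. We ask how long the list has to be to get further, and begin by fixing the vocabulary.

A dictionary is a real $d\times N$ matrix $\Phi$, $d\ge2$, whose columns $\varphi_i$, the atoms, have unit norm. We write $\Phi_I$ for the columns indexed by $I$ and $\Phi^\star$ for the transpose. A vector $x$ is $K$-sparse if its number $\|x\|_0$ of nonzero entries is at most $K$. Logarithms are natural, and $c,C$ denote positive absolute constants.

Schnass and Vandergheynst [12] proposed to correlate the signal with a second, *sensing* dictionary, which holds one vector $\psi_i$ for each atom. With the normalisation $\langle\psi_i,\varphi_i\rangle=1$, its quality is measured by the cumulative cross-coherence

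$$\tilde\mu_1(K)=\max_i\max_{|J|=K,\,i\notin J}\sum_{j\in J}|\langle\psi_i,\varphi_j\rangle|.$$

Note that $\tilde\mu_1(K)\le K\tilde\mu$, where $\tilde\mu:=\tilde\mu_1(1)$. Their Theorems 3 and 4 contain the following statement.

**Theorem 1** ([12]). *Let $\tilde\mu_1(K)+\tilde\mu_1(K-1)<1$ and let $x\ne0$ be $K$-sparse. Then $|\langle\psi_i,\Phi x\rangle|>|\langle\psi_k,\Phi x\rangle|$ whenever $|x_i|=\|x\|_\infty$ and $x_k=0$. In particular thresholding finds the largest component, and (Orthogonal) Matching Pursuit, (O)MP, selects only atoms of the support.*

Nothing in these algorithms requires the correspondence between atoms and sensing atoms to be one to one. A *pooled sensing dictionary* of *pool size* $m$ assigns to each atom a nonempty set $\Psi_i\subset\mathbb R^d$ of at most $m$ vectors, of arbitrary norms, and scores the atom by

$$f_i(y)=\max_{\psi\in\Psi_i}|\langle\psi,y\rangle|.$$

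Different members of a pool can then suppress different sets of interfering atoms, while sensing remains one matrix-vector product followed by comparisons. In machine learning such scores are known as maxout units [8].

**Problem 1.** *How large must the pools be for the sensing step to succeed on all $K$-sparse signals when $K$ is much larger than $\sqrt d$?*

The closest lower bounds we know concern $m=1$. Donoho [4] and Rauhut [11] showed that greedy selection fails to be uniform for certain random matrices. Juditsky and Nemirovski [9] proved that their verifiable conditions, which are close relatives of the one in Theorem 1, certify only $K=O(\sqrt d)$ unless $\Phi$ is nearly square. Using a rank bound of Alon [1], Garg, Kleinberg and Peng [7] proved that one linear functional per atom requires $d\ge cK^2\log(N/K)/\log K$ when $N$ is large compared with $K$. Such rank arguments need a matrix that resembles the identity, and pooled scores need not provide one. For ReLU networks, Bamberger, Heckel and Krahmer [2] determined the depth needed for sparse recovery, without bounding the width.

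Our answer to Problem 1 is that the pools must be exponentially large. The starting point is that the signals on which a given signed sensing atom wins form a convex set. If there are few sensing atoms, one of these sets has substantial probability under any distribution we like, even one that lives on vectors with many nonzero entries. We then need to find a sparse vector in it.

The choice of distribution matters. Under uniform random signs the set $\{z\in[-1,1]^n:\sum_lz_l\ge\sqrt n\}$ has probability bounded away from zero, yet all its elements have at least $\sqrt n$ nonzero entries. We therefore superpose spikes of many sizes. Let $0<\delta\le1$ and $\rho=2^{1+\delta}$, and let $p_l=4^{-L_l}$ with integers $L_l\ge0$, $l=1,\dots,n$. Define

$$\xi_l=\sum_{h=0}^{L_l}\rho^{-h}(X_{hl}-Y_{hl}),\tag{1}$$

where all $X_{hl},Y_{hl}$ are independent Bernoulli variables of mean $4^hp_l$. The $\xi_l$ are independent and symmetric, and $|\xi_l|\le\rho/(\rho-1)\le2$. The last term in (1) vanishes, since $X_{hl}=Y_{hl}=1$ for $h=L_l$.

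**Theorem 2.** *Let $\mathcal C\subset\mathbb R^n$ be convex, let $a\in\mathbb R^n$, and assume $\mathbb P(a+\xi\in\mathcal C)\ge e^{-T}$. Then $\mathcal C$ contains a vector $z$ with*

$$\|z\|_0\le\frac{3456\,T}{\delta}+2\sum_lp_l+4\sum_l\Delta_l,\tag{2}$$

*where $\Delta_l=\max_{1\le h\le L_l}(8\rho^h|a_l|-4^hp_l)_+$, and $\Delta_l=0$ if $L_l=0$.*

The proof is in the appendix. We will estimate the last term in two ways:

$$\Delta_l=0\quad\text{if }\delta=1\text{ and }8|a_l|\le p_l,\qquad\qquad\Delta_l\le\frac{16a_l^2}{p_l^{1+\delta}}\quad\text{always}.\tag{3}$$

The second estimate follows from $8\rho^h|a_l|\le4^hp_l+16\cdot4^{\delta h}a_l^2/p_l$ and $4^h\le1/p_l$.

Section 2 treats thresholding. We show, for each individual dictionary, that pools of subexponential size can be dispensed with, and then construct exponential pools that match BP. Section 3 treats (O)MP, where it suffices that any one correct atom wins, and determines the optimal pool size. Section 4 discusses the limits of the results.

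## 2 Pooled Sensing Dictionaries for Thresholding

With pooled scores thresholding takes the following form.

| Step | Operation |
|---|---|
| Sensing | let $I$ index the $K$ largest scores $f_i(y)$ |
| Reconstruction | project $y$ orthogonally onto the span of $\Phi_I$ |

We require only that the largest component is found. A pooled sensing dictionary is *$K$-reliable* if for every $K$-sparse $x\ne0$

$$f_i(\Phi x)>f_k(\Phi x)\quad\text{whenever }|x_i|=\|x\|_\infty\text{ and }x_k=0.\tag{4}$$

### 2.1 Worst Case Analysis of Thresholding with Pools

**Theorem 3.** *Let $\Phi$ have a $K$-reliable sensing dictionary of pool size $m$, where $\log(4m)\le K/7000$. Then for every index $i$, with at most one exception, there is a single vector $\psi_i$ such that*

$$\langle\psi_i,\varphi_i\rangle=1,\qquad|\langle\psi_i,\varphi_l\rangle|\le\frac{1000}{K}\quad\text{for all }l\ne i.$$

*After removal of the exceptional atom, Theorem 1 thus applies at all sparsity levels up to $K/2000$.*

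**Proof:** Put $\eta=256/K$. We first show that in every $w\in\ker\Phi$

$$\text{the second largest of the }|w_l|\text{ is at most }\eta\|w\|_1.\tag{5}$$

Let $|w_i|\ge|w_k|$ be the two largest moduli. We may assume $w_k\ne0$ and scale so that $|w_k|=2$. Let $J$ be the rest of the support of $w$, and let $a$ be the restriction of $w$ to $J$.

Take $\delta=1$ in (1), and for $l\in J$ let $p_l$ be the smallest power of $1/4$ with $p_l\ge\min(1,8|a_l|)$. Then $p_l\le32|a_l|$ and $\Delta_l=0$. If $L_l=0$ we have $\xi_l=0$ and $|a_l|\le2$. Otherwise $|\xi_l|\le4/3$ and $|a_l|\le1/32$. Hence both $\xi$ and $a+\xi$ lie in the cube $Q=[-2,2]^J$.

As $\Phi w=0$, the following random signal has two representations:

$$y=-w_i\varphi_i+\Phi_J\xi=w_k\varphi_k+\Phi_J(a+\xi).$$

The at most $4m$ convex sets

$$D_\psi=\{v:\langle\psi,v\rangle\ge\max(f_i(v),f_k(v))\},\qquad\psi\in\pm\Psi_i\cup\pm\Psi_k,$$

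cover $\mathbb R^d$, so one of them contains $y$ with probability at least $1/(4m)$.

Suppose that its $\psi$ belongs to $\pm\Psi_i$, so that $f_i\ge f_k$ on $D_\psi$. The convex set

$$\mathcal C=\{z\in Q:\ w_k\varphi_k+\Phi_Jz\in D_\psi\}$$

contains $a+\xi$ with probability at least $1/(4m)$. In the signal $w_k\varphi_k+\Phi_Jz$ the atom $k$ has a largest coefficient and the atom $i$ is absent. By (4), every $z\in\mathcal C$ therefore has $\|z\|_0\ge K$. If instead $\psi\in\pm\Psi_k$, the same reasoning applies to $\{z\in Q:-w_i\varphi_i+\Phi_Jz\in D_\psi\}$, with the shift $0$ in place of $a$. In both cases Theorem 2 gives

$$K\le3456\log(4m)+64\|a\|_1\le K/2+64\|w\|_1.$$

Thus $\|w\|_1\ge K/128=|w_k|/\eta$, which is (5).

Call an index $i$ exceptional if some $w\in\ker\Phi$ has $w_i=1$ and $\|w\|_1<1/(3\eta)$. Suppose $i\ne k$ are both exceptional, with vectors $w$ and $w'$. By (5) we have $|w_k|<1/3$ and $|w'_i|<1/3$. Then $w+w'$ has two entries larger than $2/3$, although $\eta\|w+w'\|_1<2/3$. This contradicts (5), so at most one index is exceptional.

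For any other $i$ and all $w\in\ker\Phi$ we have $|w_i|\le3\eta\|w\|_1$. The hypothesis forces $K\ge7000$, and so

$$|w_i|\le\frac{3\eta}{1-3\eta}\sum_{l\ne i}|w_l|\le\frac{1000}K\sum_{l\ne i}|w_l|.$$

We finish with the duality argument of [9, Section 4.2]. By the Hahn–Banach theorem there are numbers $|g_l|\le1000/K$ such that $w_i+\sum_{l\ne i}g_lw_l=0$ on $\ker\Phi$. With $g_i=1$ the vector $g$ is orthogonal to $\ker\Phi$, so $g=\Phi^\star\psi_i$ for some $\psi_i$. □

**Corollary 1.** *If $N\ge2d$ and $K\ge2000\sqrt d$, every $K$-reliable sensing dictionary has pool size $m>\frac14e^{K/7000}$.*

**Proof:** Otherwise Theorem 3 yields an $n\times n$ matrix $G=(\langle\psi_i,\varphi_l\rangle)$ with $n=N-1\ge3d/2$. It has rank at most $d$, unit diagonal, and off-diagonal entries bounded by $1000/K$. From $(\operatorname{tr}G)^2\le d\|G\|_F^2$ we get

$$(1000/K)^2\ge\frac1d-\frac1n\ge\frac1{3d},$$

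contrary to $K\ge2000\sqrt d$. □

### 2.2 A Construction of Pools that Match Basis Pursuit

Once exponential pools are allowed, the square root disappears. We say that BP *succeeds at level $K$* if every $K$-sparse $x$ is the unique minimiser of $\|z\|_1$ subject to $\Phi z=\Phi x$. By [9, Theorem 1(i)], this holds if and only if for all $|I|=K$ and $s\in\{\pm1\}^I$ there is a vector $v_{I,s}$ with

$$\Phi_I^\star v_{I,s}=s,\qquad|\langle v_{I,s},\varphi_l\rangle|<1\quad\text{for }l\notin I.\tag{6}$$

Small perturbations of these dual certificates can serve as sensing atoms.

**Theorem 4.** *If BP succeeds at level $K$, there are $\epsilon>0$ and a sensing dictionary of pool size $2^{K-1}\binom{N-1}{K-1}\le3^N$ such that for all $K$-sparse $x$*

$$f_i(\Phi x)=\|x\|_1+\epsilon|x_i|\quad\text{if }x_i\ne0,\qquad f_k(\Phi x)\le\|x\|_1\quad\text{if }x_k=0.\tag{7}$$

*In particular thresholding finds the whole support, whatever the sizes of the coefficients.*

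**Proof:** By (6) each map $\Phi_I^\star$ is onto. For $i\in I$ we can thus choose $u_{I,i}$ with $\Phi_I^\star u_{I,i}$ equal to the $i$th unit vector. Set

$$\Psi_i=\{v_{I,s}+\epsilon u_{I,i}:\ |I|=K,\ i\in I,\ s_i=1\}.$$

There are finitely many strict inequalities in (6). For small $\epsilon$, every $\psi\in\Psi_i$ therefore satisfies $\langle\psi,\varphi_i\rangle=1+\epsilon$ and $|\langle\psi,\varphi_l\rangle|\le1$ for $l\ne i$. Hence $f_i(\Phi x)\le\|x\|_1+\epsilon|x_i|$ for all $i$. If $x_i\ne0$, equality is attained by taking $I$ to contain the support of $x$, with $s_l=\operatorname{sgn}(x_ix_l)$ on that support. □

There is an absolute integer $A$ with the following property:

$$\text{for all }d\ge AK\text{, BP succeeds at level }K\text{ for some }d\times2d\text{ dictionary.}\tag{8}$$

Indeed, a matrix with independent entries $\pm1/\sqrt d$ works with positive probability once $d\ge CK\log(eN/K)$, see [6, Chapter 9]. For $d=AK$, Theorem 4 then gives reliable pools of size $9^{AK}$, while $K\ge2000\sqrt d$ for large $K$. So the exponential rate in Theorem 3 and Corollary 1 is optimal up to the constant.

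## 3 Pooled Sensing Dictionaries for (O)MP

Starting from the residual $r=y$, (O)MP with pools repeats the following steps.

| Step | Operation |
|---|---|
| Sensing | select $i=\arg\max_jf_j(r)$ |
| Reconstruction | subtract from $r$ its projection onto $\varphi_i$ (MP), or onto the span of all atoms selected so far (OMP) |

As long as all selections are correct, the residual remains a combination of atoms of the support. Avoiding wrong atoms on all $K$-sparse signals, however ties are broken, therefore amounts to

$$\max_{i:\,x_i\ne0}f_i(\Phi x)>\max_{k:\,x_k=0}f_k(\Phi x)\quad\text{for all }K\text{-sparse }x\ne0.\tag{9}$$

We call such a sensing dictionary *$K$-exact*. This is weaker than reliability, because the algorithm may report whichever correct atom it likes. We can no longer aim the random signal at two prescribed atoms, and need one distribution that works against every possible answer.

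### 3.1 Worst Case Analysis of (O)MP with Pools

The analysis covers a larger class of sensing steps. A *$K$-exact convex rule with $q$ cells* consists of convex sets $D_1,\dots,D_q$ covering $\mathbb R^d$ and labels $j_1,\dots,j_q$ such that

$$\Phi x\in D_t\ \text{ and }\ 0<\|x\|_0\le K\quad\Longrightarrow\quad x_{j_t}\ne0.$$

A $K$-exact sensing dictionary gives such a rule with $q\le2Nm$. For each $j$ and $\psi\in\pm\Psi_j$ take the cell $\{v:\langle\psi,v\rangle\ge\max_if_i(v)\}$ with label $j$. Affine scores, nearest neighbour searches and linear decision trees also have convex cells.

**Theorem 5.** *Let $N\ge2d$ and $K\le d$, and let $\Phi$ have a $K$-exact convex rule with $q$ cells.*

*(a) If $K\ge512\sqrt d$, then*

$$\log(6q)\ge2^{-17}\,K\,\frac{\log(K^2/d)}{\log K}.$$

*(b) If $\Phi$ is a tight frame with coherence $\mu=\max_{i\ne j}|\langle\varphi_i,\varphi_j\rangle|$ and $K\ge512\,d\mu$, then $\log(6q)\ge K/7000$.*

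Equiangular tight frames, which serve as the ideal in [12], have $d\mu\le\sqrt d$. For them (b) applies from $K=512\sqrt d$ on.

For (a) we need a group of atoms in which each one is a short combination of the others. This is supplied by a form of the rescaling argument of Barthe [3] and Forster [5], whose proof we include.

**Lemma 1.** *Among any $2d$ atoms there is a nonempty subfamily $J$, with positive multiples $\tilde\varphi_l$ of its members, such that for every $j\in J$ we can write $\tilde\varphi_j=\sum_{l\in J\setminus\{j\}}b_l\tilde\varphi_l$ with $\|b\|_2^2\le2$.*

**Proof:** Choose $J\ne\emptyset$ minimising $\tau=\operatorname{rank}(\Phi_J)/|J|$, so that $\tau\le1/2$. Working in the span of $\Phi_J$, consider

$$F(t)=\log\det\Big(\sum_{l\in J}e^{t_l}\varphi_l\varphi_l^\star\Big)-\tau\sum_{l\in J}t_l.$$

Given $t$, run through $J$ in order of decreasing $t_l$ and pick a basis $B$ greedily. The first $k$ atoms have rank at least $\tau k$. So the partial sums of $1_B(l)-\tau$ are nonnegative, and their total is zero. Summation by parts gives $\sum_Bt_l\ge\tau\sum_Jt_l$, and hence $F(t)\ge\log(\det\Phi_B)^2$. As there are finitely many bases, $F$ is bounded below.

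A smooth function that is bounded below has points with arbitrarily small gradient. Put $\tilde\varphi_l=e^{t_l/2}\varphi_l$, and let $P$ be the orthogonal projection onto the row space of $\tilde\Phi_J$. Then $\partial_jF=P_{jj}-\tau$, so for a suitable $t$ we have $P_{jj}\le2/3$ for all $j$. Since $\tilde\Phi_JP=\tilde\Phi_J$, we can take $b_l=P_{lj}/(1-P_{jj})$, and $\|b\|_2^2=P_{jj}/(1-P_{jj})\le2$. □

**Proof of Theorem 5:** (a) Take $J$ and $\tilde\Phi_J$ from Lemma 1. Rescaling atoms does not change supports. Define $\xi\in\mathbb R^J$ by (1), with all $p_l$ equal to one value $p=4^{-L}$, where

$$\frac K{64d}<p\le\frac K{16d},\qquad\delta=\frac{\log(K^2/d)}{18\log K}.$$

Since $K\le d$, we have $L\ge2$ and $0<\delta\le1$. Let $y=\tilde\Phi_J\xi$.

We first discard the origin. Let $Z$ be a hyperplane through $0$ that contains no atom. Fix $l\in J$ and condition on all variables except $X_{L-1,l}$ and $Y_{L-1,l}$. Their difference takes three values, with probabilities $\frac3{16},\frac58,\frac3{16}$, and at most one of them puts $y$ in $Z$. Thus $\mathbb P(y\notin Z)\ge3/8$. Cutting each cell with the two open half-spaces bounded by $Z$, we find a convex subset $D$ of some cell with

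$$0\notin D,\qquad\mathbb P(y\in D)\ge\frac3{16q}\ge\frac1{6q}.$$

Let $j$ be the label of that cell and $J'=J\setminus\{j\}$. Next we eliminate the atom $j$ from the signal. If $j\in J$, fix a value $u$ of $\xi_j$ with $\mathbb P(y\in D\mid\xi_j=u)\ge1/(6q)$, and put $a=ub$ with $b$ from Lemma 1. If $j\notin J$, put $a=0$. In both cases $\|a\|_2^2\le8$, and the convex set

$$\mathcal C=\{z\in\mathbb R^{J'}:\tilde\Phi_{J'}z\in D\}$$

contains $a+(\xi_l)_{l\in J'}$ with probability at least $1/(6q)$. This set does not contain $0$. It contains no other $K$-sparse vector either, because the rule would answer $j\notin J'$ on the corresponding signal. Theorem 2 and (3) therefore give

$$K<\frac{3456\log(6q)}\delta+4dp+\frac{512}{p^{1+\delta}}.$$

The middle term is at most $K/4$. For the last term, note that $1/p<64d/K\le K$. Moreover $K^2/d\ge2^{18}$ implies $K^\delta=(K^2/d)^{1/18}\le2^{-17}K^2/d$. Hence

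$$\frac{512}{p^{1+\delta}}\le512\cdot\frac{64d}K\cdot K^\delta\le\frac K4.$$

It follows that $\log(6q)>\delta K/6912$, and $18\cdot6912<2^{17}$.

(b) Let $J$ consist of all $N$ atoms, without rescaling. Tightness means $\Phi\Phi^\star=(N/d)\,\mathrm{Id}$, and so $\varphi_j=\sum_{l\ne j}b_l\varphi_l$ with

$$b_l=\frac d{N-d}\langle\varphi_j,\varphi_l\rangle,\qquad|b_l|\le\frac{2d\mu}N.$$

Repeat the argument with $\delta=1$ and $K/(16N)<p\le K/(4N)$, so that again $L\ge2$. Now $8|a_l|\le32d\mu/N\le p$, so all $\Delta_l$ vanish. Theorem 2 gives $K<3456\log(6q)+K/2$. □

### 3.2 The Optimal Pool Size

Condition (9) is inherited by any $2d$ of the atoms together with their pools. So for every dictionary with $N\ge2d$ and for $512\sqrt d\le K\le d$, a $K$-exact sensing dictionary satisfies

$$\log(24dm)\ge2^{-17}\,K\,\frac{\log(K^2/d)}{\log K}.\tag{10}$$

To see how sharp this is, let $m(d,K)$ be the smallest pool size of a $K$-exact sensing dictionary, minimised over all $d\times2d$ dictionaries.

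**Theorem 6.** *If $K\le\sqrt{d/8}$, then $m(d,K)=1$. For all sufficiently large $d$ and $512\sqrt d\le K\le d/A$,*

$$c\,K\,\frac{\log(K^2/d)}{\log K}\le\log m(d,K)\le CK.$$

*In particular, for fixed $\varepsilon>0$ we have $m(d,K)=e^{\Theta(K)}$ throughout the range $d^{1/2+\varepsilon}\le K\le d/A$.*

**Proof:** The union of the Dirac and the discrete cosine bases has coherence at most $\sqrt{2/d}$. Theorem 1 with $\psi_i=\varphi_i$ gives the first claim.

The lower bound follows from (10), because $\log(24d)=o(K/\log K)$ uniformly in the stated range.

For the upper bound, split $\mathbb R^d$ into coordinate blocks of dimensions between $AK$ and $2AK$. In each block place a dictionary from (8) together with its pools from Theorem 4. This gives $2d$ atoms and pool size at most $81^{AK}$. Let $x\ne0$ be $K$-sparse and $x_k=0$. If $x$ does not vanish on the block of $k$, then by (7) a correct atom of that block has a larger score than $k$. Otherwise $f_k(\Phi x)=0$, while all correct atoms have positive scores. So (9) holds.

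Finally, $d^{1/2+\varepsilon}\le K\le d$ implies $\log(K^2/d)/\log K\ge2\varepsilon$. □

## 4 Discussion, Conclusions & Open Questions

We have examined what is lost by giving each atom a single sensing atom, as in [12]. In the worst case the square-root limit persists for every polynomial pool size, and indeed up to $e^{cK}$ for thresholding and $e^{cK/\log K}$ for (O)MP. With pools of size $e^{O(K\log(eN/K))}$, a single sensing step does as well as BP. Efficient methods beyond $\sqrt d$ must therefore do more than pick the largest of a fixed list of linear responses and be right every time. OMP itself succeeds under the restricted isometry property when it is allowed $O(K)$ iterations and some wrong atoms [15].

The results have several limitations. We have not optimised the constants, and the bounds say nothing at the dimensions simulated in [12]. They concern guarantees for all signals and place no restriction on average performance. They also do not improve with growing $N$, unlike the bound of [7] for $m=1$.

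Three questions remain open. The first is whether the factor $\log(K^2/d)/\log K$ in Theorem 5(a) is needed. It matters only for $K=d^{1/2+o(1)}$, and it is absent for thresholding and for equiangular tight frames. The second is whether smaller pools suffice when all nonzero coefficients have comparable size, since Theorem 2 gives no lower bound on the nonzero entries of the vector it produces. The third concerns complex signals and pools combined by the Euclidean norm, whose decision regions need not be convex.

## A Proof of Theorem 2

We first reduce to inequalities with nonnegative coefficients. The following lemma is a variant of the coordinatewise argument behind the Sauer–Shelah lemma in Pajor's form [10]. For related uses of that lemma in convex geometry see [13]. We write $|g|$ for the vector with entries $|g_l|$.

**Lemma 2.** *For every finite set $\mathcal G\subset\mathbb R^n$,*

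$$\mathbb P\big(\langle g,a+\xi\rangle>0\ \ \forall g\in\mathcal G\big)\le\mathbb P\big(\langle|g|,|a|+\xi\rangle>0\ \ \forall g\in\mathcal G\big).$$

**Proof:** Replacing $\langle g,a\rangle$ by $\langle|g|,|a|\rangle$ can only enlarge the event. Now replace $g_l\xi_l$ by $|g_l|\xi_l$, for one $l$ at a time. Condition on the other coordinates and on $|\xi_l|=r$, so that $\xi_l=\pm r$ with equal probability. The inequalities then read $c_g+g_l\xi_l>0$ with constants $c_g$. If one sign satisfies all of them, then $+r$ satisfies all the new ones. If both signs do, then $c_g>|g_l|r$ for all $g$, and both signs satisfy the new ones. So the probability does not decrease. □

We turn to the theorem. Replace $\mathcal C$ by the convex hull of the finitely many values of $a+\xi$ that it contains, so that $\mathcal C$ is compact. Let $s=\min_{z\in\mathcal C}\|z\|_0$. We must bound $s$, and may assume $s\ge1$.

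For each index set $S$ with $|S|<s$, the subspace of vectors supported in $S$ is disjoint from $\mathcal C$. Strict separation gives a vector $g_S$ that vanishes on $S$ and has $\langle g_S,z\rangle>0$ on $\mathcal C$. By Lemma 2 the event

$$E=\big\{\langle|g_S|,|a|+\xi\rangle>0\text{ for all }|S|<s\big\}$$

has probability at least $e^{-T}$. Write $\mathbb E'$ for expectation conditional on $E$.

**Step 1: a query procedure.** We uncover some of the variables $X_{hl}$. Start with $S=\emptyset$ and repeat the following.

1. Compute $z=|a|+\mathbb E[\xi\mid E\text{ and the answers so far}]$. If the conditioning event has probability zero, stop.
2. If $z_l\le0$ for all $l\notin S$, stop.
3. Otherwise take the smallest $l\notin S$ with $z_l>0$. Query the first of $X_{0l},X_{1l},\dots$ that has not yet been queried. If it equals $1$, add $l$ to $S$.

Since $X_{hl}=1$ for $h=L_l$, the required variable always exists and the procedure terminates. Conditionally on $E$ it almost surely stops in line 2. The final $z$ is then an average of vectors $|a|+\xi$ that satisfy the inequalities defining $E$, so it satisfies them too. If the final $S$ had fewer than $s$ elements, we would get $\langle|g_S|,z\rangle\le0$, because $g_S$ vanishes on $S$ and $z\le0$ elsewhere. Hence

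$$s\le\mathbb E'|S|.\tag{11}$$

**Step 2: what the queries imply.** Let $R_{hl}$ be the indicator that $X_{hl}$ is queried, with $R_{hl}=0$ for $h>L_l$. Then $|S|=\sum_{h,l}R_{hl}X_{hl}$.

Fix $l$ and $1\le i\le L_l$. The event $\{R_{il}=1\}$ is the disjoint union of the answer histories after which $X_{il}$ is the next query. Each of them has $z_l>0$, so $\mathbb E'[R_{il}(|a_l|+\xi_l)]\ge0$. On this event $X_{hl}=0$ for all $h<i$. Multiplying by $\rho^i$, dropping the terms with $h<i-1$, which are nonpositive, and using $\rho\ge2$, we obtain

$$0\le\mathbb E'\Big[R_{il}\Big(\rho^i|a_l|+\sum_{h\ge i}\rho^{i-h}(X_{hl}-Y_{hl})-2Y_{i-1,l}\Big)\Big].\tag{12}$$

Define

$$\gamma_{hl}=\sum_{i=1}^h\rho^{i-h}R_{il}\in[0,2],\qquad\alpha_{hl}=\gamma_{hl}+\tfrac1{16}R_{hl},\qquad\beta_{hl}=-\gamma_{hl}-2R_{h+1,l}.$$

Summing (12) over $i$ and $l$ and adding $\frac1{16}\mathbb E'|S|$ to both sides gives

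$$\tfrac1{16}\mathbb E'|S|\le\mathbb E'\sum_{h,l}(\alpha_{hl}X_{hl}+\beta_{hl}Y_{hl})+\mathbb E'\sum_l|a_l|\sum_{i\ge1}\rho^iR_{il}.\tag{13}$$

**Step 3: removing the conditioning.** We use the standard exponential supermartingale and change of measure. Put $p_{hl}=4^hp_l$, $\kappa=\delta/216$ and

$$W=\sum_{h,l}\Big(\kappa\alpha_{hl}(X_{hl}-p_{hl})+\kappa\beta_{hl}(Y_{hl}-p_{hl})-\kappa^2p_{hl}(\alpha_{hl}^2+\beta_{hl}^2)\Big).$$

Under the unconditioned measure, expose all variables one by one: first the queried ones, in the order of the queries, and then the others in a fixed order. The next variable and its coefficient are always determined by the values already seen. Indeed, when $X_{hl}$ is queried we know that $R_{il}=1$ for all $i\le h$, and after the last query all $R_{il}$ are known.

A Bernoulli variable $V$ of mean $p$ satisfies $\mathbb Ee^{uV}\le e^{p(u+u^2)}$ for $|u|\le1$. Since $|\kappa\alpha_{hl}|,|\kappa\beta_{hl}|\le1$, successive conditioning gives $\mathbb Ee^W\le1$. By Jensen's inequality,

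$$\mathbb E'W\le\log\mathbb E'e^W\le\log\frac1{\mathbb P(E)}\le T.$$

Inserting this into (13) yields

$$\tfrac1{16}\mathbb E'|S|\le\frac T\kappa+\mathbb E'\sum_lB_l,\tag{14}$$

where

$$B_l=\sum_hp_{hl}(\alpha_{hl}+\beta_{hl})+\kappa\sum_hp_{hl}(\alpha_{hl}^2+\beta_{hl}^2)+|a_l|\sum_{i\ge1}\rho^iR_{il}.$$

**Step 4: a pointwise bound for $B_l$.** If coordinate $l$ is never queried, then $B_l=0$. If only $X_{0l}$ is queried, then $B_l=p_l(\frac1{16}+\frac\kappa{256})\le p_l/8$.

Otherwise let $H\ge1$ be the last level queried and put $\pi=4^Hp_l$. The first sum in $B_l$ equals

$$\frac1{16}\sum_{h\le H}p_{hl}-2\sum_{h<H}p_{hl}\le\frac\pi{12}-\frac\pi2=-\frac{5\pi}{12}.$$

For $h\le H$ we have $\alpha_{hl}^2+\beta_{hl}^2\le21$. For $h=H+r$ with $r\ge1$ we have $0\le\alpha_{hl}=-\beta_{hl}\le2\rho^{-r}$. As $4/\rho^2=4^{-\delta}$ and $4^\delta-1\ge\delta$, the second term is at most

$$\kappa\Big(28\pi+8\pi\sum_{r\ge1}4^{-\delta r}\Big)\le\frac{36\kappa\pi}\delta=\frac\pi6.$$

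The third term is at most $2\rho^H|a_l|$. Together these give

$$B_l\le2\rho^H|a_l|-\tfrac14\,4^Hp_l\le\Delta_l/4.$$

In all cases $B_l\le p_l/8+\Delta_l/4$. Combining this with (11) and (14), we arrive at

$$s\le\frac{3456\,T}\delta+2\sum_lp_l+4\sum_l\Delta_l,$$

which is (2). □

## References

[1] N. Alon. Problems and results in extremal combinatorics I. *Discrete Mathematics*, 273:31–53, 2003.

[2] S. Bamberger, R. Heckel, and F. Krahmer. Approximating positive homogeneous functions with scale invariant neural networks. arXiv:2308.02836, 2023.

[3] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134:335–361, 1998.

[4] D. Donoho. For most large underdetermined systems of linear equations the minimal $\ell_1$-norm solution is also the sparsest solution. *Comm. Pure Appl. Math.*, 59(6):797–829, 2006.

[5] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65(4):612–625, 2002.

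[6] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[7] N. Garg, J. Kleinberg, and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

[8] I. Goodfellow, D. Warde-Farley, M. Mirza, A. Courville, and Y. Bengio. Maxout networks. In *Proc. ICML*, 2013.

[9] A. Juditsky and A. Nemirovski. On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. *Mathematical Programming*, 127:57–88, 2011. Numbering as in arXiv:0809.2650.

[10] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[11] H. Rauhut. On the impossibility of uniform sparse reconstruction using greedy methods. *Sampl. Theory Signal Image Process.*, 7(2):197–215, 2008.

[12] K. Schnass and P. Vandergheynst. Dictionary preconditioning for greedy algorithms. *IEEE Transactions on Signal Processing*, 56(5):1994–2002, 2008.

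[13] S. Szarek and M. Talagrand. An "isomorphic" version of the Sauer–Shelah lemma and the Banach–Mazur distance to the cube. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, pages 105–112. Springer, 1989.

[14] J. Tropp. Greed is good: Algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 50(10):2231–2242, 2004.

[15] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 57(9):6215–6221, 2011.
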